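# A Short Convergence Proof for an Inexact Trust-Region Method for Nonlinear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kanzow and Zupke solve a continuously differentiable complementarity problem by a trust-region method whose subproblems are restricted to subspaces containing the gradient and Newton directions. Their main theorem concerns an infinite run that has a BD-regular solution as an accumulation point. Such a run eventually takes only full Newton steps and converges Q-superlinearly, and Q-quadratically if the Jacobian of the problem is locally Lipschitzian. We give a short proof of the full theorem from elementary calculus. It uses no global convergence result, no theory of semismooth functions and no chain rule for generalized Jacobians.

**Key Words:** Nonlinear complementarity problem, trust-region method, positive homogeneity, BD-regularity, quadratic convergence.

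## 1 Introduction

Given a continuously differentiable mapping $F:\mathbb{R}^n\to\mathbb{R}^n$, the *nonlinear complementarity problem* asks for a vector $x$ with

$$x\ge 0,\qquad F(x)\ge 0,\qquad x^TF(x)=0.$$

Fix $\lambda\in(0,4)$. The function

$$\varphi(a,b):=\sqrt{(a-b)^2+\lambda ab}-a-b$$

of Kanzow and Kleinmichel [7] vanishes exactly when $a\ge0$, $b\ge0$ and $ab=0$. The problem therefore amounts to the system $\Phi(x)=0$, with merit function $\Psi$, where

$$\Phi_i(x):=\varphi(x_i,F_i(x))\quad(i=1,\dots,n),\qquad \Psi(x):=\tfrac12\|\Phi(x)\|^2 .$$

Building on work of Jiang, Fukushima, Qi and Sun [6], Kanzow and Zupke [8] applied a subspace trust-region method to this system. Their main result [8, Theorem 3.10], which is Theorem 3.3 below, says that the method turns into Newton's method if it accumulates at a BD-regular solution.

The proof in [8] first shows that the whole sequence converges. This part draws on the global convergence theorem, the isolatedness of BD-regular solutions and a lemma of Moré and Sorensen [10]. Acceptance of the Newton steps then comes from a lemma of Facchinei and Soares [2], and the rate from a theorem of Qi [12]. The last two steps rest on the (strong) semismoothness of $\Phi$, see [3, 7, 13].

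We shorten this in two ways. First, we start an induction at the *first* iterate in a suitable ball around the solution. This iterate is either the starting point or the result of an accepted step, so its trust-region radius cannot be small. The induction gives all assertions at once, including convergence. Second, the only estimate that the induction needs for the nonsmooth components of $\Phi$ follows from one difference quotient and the identity $\varphi(tz)=t\varphi(z)$ for $t>0$.

Both steps have predecessors. Trapping the iterates in a neighbourhood is the idea of the capture theorem in [1]. To our recollection, Ulbrich [14] argues in this way for a semismooth trust-region method with a minimal radius, and we regard that as the closest earlier work. Basing Newton's method on a single approximation estimate goes back to Kummer [9]; see also [4] and the concise account in [5, Section 2.3]. Our difference quotient adapts the classical proof of Euler's identity, whose connection with semismoothness at the origin is folklore. We claim none of these ideas. Our contribution is to apply Euler's argument directly to the composite mapping $\Phi$ and to combine it with the first-entry induction, so that none of the auxiliary theory is needed.

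Section 2 proves two facts about $\Phi$ and $\Psi$. Section 3 states the algorithm and analyses it. The proof of the main theorem consists of Lemma 2.1 and Subsection 3.3. For completeness, Subsection 3.2 also proves the two global convergence theorems of [8]. Section 4 compares our argument with the earlier ones.

**Notation:** We use the Euclidean norm and the induced matrix norm. An $LC^1$ mapping is a $C^1$ mapping whose Jacobian is locally Lipschitzian. For a locally Lipschitzian $G$, we write $H\in\partial_BG(x)$ if $(x,H)$ lies in the closure of

$$\{(y,G'(y)) \mid G\text{ is differentiable at }y\}.$$

Thus $\partial_BG$ has a closed graph, and its elements are bounded by local Lipschitz constants of $G$. Its values are nonempty by Rademacher's theorem. A zero $x^*$ of $\Phi$ is *BD-regular* if $\partial_B\Phi(x^*)$ contains no singular matrix. Estimates with $o(\cdot)$ or $O(\cdot)$ that involve $H\in\partial_B\Phi(x)$ are meant for $x\to x^*$, uniformly in $H$.

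## 2 Preliminaries

The quadratic form $a^2+(\lambda-2)ab+b^2$ is positive definite, so $\varphi$ is an inner-product norm minus a linear function. Hence $\varphi$ is positively homogeneous, is $C^\infty$ away from the origin, and has a global Lipschitz constant $\ell$. We put

$$z_i(x):=(x_i,F_i(x)),$$

so that $\Phi_i=\varphi\circ z_i$. In particular, $\Phi$ is locally Lipschitzian.

**Lemma 2.1** *Let $\Phi(x^*)=0$. Then, for $H\in\partial_B\Phi(x)$,*

$$\|H(x-x^*)-\Phi(x)\|=o(\|x-x^*\|).$$

*If $F$ is $LC^1$, the left-hand side is $O(\|x-x^*\|^2)$.*

**Proof.** Write $h:=x-x^*$. If a mapping $G$ is $C^1$ near $x^*$ and $G(x^*)=0$, then

$$G'(x)h-G(x)=\int_0^1\big[G'(x)-G'(x^*+sh)\big]h\,ds. \tag{1}$$

This is $o(\|h\|)$, and it is $O(\|h\|^2)$ if $G$ is $LC^1$ near $x^*$. Now fix an index $i$.

If $z_i(x^*)\ne0$, then $\Phi_i$ is $C^1$ near $x^*$, and $LC^1$ there if $F$ is. The $i$th row of $H$ is then $\Phi_i'(x)$, and we apply (1) to $G=\Phi_i$.

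If $z_i(x^*)=0$, we apply (1) to $G=z_i$. It then suffices to prove

$$\big|[Hh]_i-\Phi_i(x)\big|\le \ell\,\|z_i'(x)h-z_i(x)\|. \tag{2}$$

Both sides are continuous in $(x,H)$, so we may assume that $\Phi$ is differentiable at $x$ and $H=\Phi'(x)$. For $t>0$, homogeneity gives $(1+t)\Phi_i(x)=\varphi\big((1+t)z_i(x)\big)$, and therefore

$$|\Phi_i(x+th)-(1+t)\Phi_i(x)|\le \ell\,\|z_i(x+th)-(1+t)z_i(x)\|.$$

Dividing by $t$ and letting $t\downarrow0$ yields (2). □

The next fact, known from [7], is needed to formulate the algorithm.

**Lemma 2.2** *The function $\Psi$ is $C^1$, and $\nabla\Psi(x)=H^T\Phi(x)$ for all $H\in\partial_B\Phi(x)$.*

**Proof.** Since $\varphi(z)^2\le\ell^2\|z\|^2$, the function $\frac12\varphi^2$ has gradient zero at the origin. Elsewhere its gradient $\varphi(z)\nabla\varphi(z)$ is continuous and has norm at most $\ell^2\|z\|$. So $\frac12\varphi^2$ is $C^1$, and hence so is $\Psi$. The formula is the ordinary chain rule when $H=\Phi'(x)$, and it extends to $\partial_B\Phi$ by continuity. □

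## 3 Inexact Trust-Region Methods

### 3.1 Algorithm

The following is Algorithm 3.1 of [8], with the termination tolerance set to zero as in the analysis given there.

**Algorithm 3.1** *(Kanzow and Zupke)*

**(S.0)** Take $x^0\in\mathbb{R}^n$, $\Delta_0>0$, $\Delta_{\min}>0$, $0<\rho_1<\rho_2<1$ and $0<\sigma_1<1<\sigma_2$. Put $k:=0$.

**(S.1)** Stop if $g^k:=\nabla\Psi(x^k)$ is zero.

**(S.2)** Pick $H_k\in\partial_B\Phi(x^k)$ and a subspace $V_k\subseteq\mathbb{R}^n$ containing $g^k$. Let $d^k$ solve

$$\min\ q_k(d):=\tfrac12\|\Phi(x^k)+H_kd\|^2\quad\text{s.t.}\quad \|d\|\le\Delta_k,\ \ d\in V_k. \tag{3}$$

**(S.3)** Put

$$p_k:=\Psi(x^k)-q_k(d^k),\qquad r_k:=\frac{\Psi(x^k)-\Psi(x^k+d^k)}{p_k}.$$

Iteration $k$ is *successful* if $r_k\ge\rho_1$. In that case $x^{k+1}:=x^k+d^k$, and otherwise $x^{k+1}:=x^k$. Put

$$\Delta_{k+1}:=\begin{cases}\sigma_1\Delta_k&\text{if } r_k<\rho_1,\\ \max\{\Delta_{\min},\Delta_k\}&\text{if }\rho_1\le r_k<\rho_2,\\ \max\{\Delta_{\min},\sigma_2\Delta_k\}&\text{if } r_k\ge\rho_2.\end{cases}$$

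Increase $k$ by one and return to (S.1).

As in [8], we consider runs that never stop. Thus $g^k\neq0$, and hence $\Psi(x^k)>0$, for all $k$. By Lemma 2.2,

$$q_k(d)=\Psi(x^k)+(g^k)^Td+\tfrac12\|H_kd\|^2.$$

Comparing $d^k$ with the feasible point $-tg^k/\|g^k\|$, as in Powell [11], we find

$$p_k\ge t\|g^k\|-\tfrac12t^2\|H_k\|^2\qquad(0\le t\le\Delta_k). \tag{4}$$

A small $t>0$ shows that $p_k>0$, so the algorithm is well-defined. With $\underline\Delta:=\min\{\Delta_0,\Delta_{\min}\}$, the update rule gives

$$\Delta_k\ge\underline\Delta\quad\text{if $k=0$ or iteration $k-1$ is successful.} \tag{5}$$

### 3.2 Global Convergence

The next result comprises Theorems 3.6 and 3.7 of [8]. Its proof is a condensed form of the usual trust-region argument. It is not used in Subsection 3.3.

**Theorem 3.2** *Let $\{x^k\}$ be an infinite run of Algorithm 3.1.*

*(a) The gradient of $\Psi$ vanishes at each accumulation point of $\{x^k\}$.*

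*(b) If $\{H_k\}$ is bounded, then $\liminf_{k\to\infty}\|g^k\|=0$.*

**Proof.** Let $\gamma,M>0$ and $0<\delta\le2\gamma/M^2$. Taking $t=\min\{\Delta_k,\delta\}$ in (4) shows that

$$p_k\ge\gamma\min\{\Delta_k,\delta\}\quad\text{whenever }\|g^k\|\ge2\gamma\text{ and }\|H_k\|\le M. \tag{6}$$

(a) Suppose that $\nabla\Psi(x^*)\ne0$ at an accumulation point $x^*$. Since $\Psi$ is $C^1$, we can choose $\gamma$, $M$ and then $\delta$ as above such that

$$\|\nabla\Psi(x)\|\ge2\gamma,\qquad\|H\|\le M,\qquad \Psi(x+d)\le\Psi(x)+\nabla\Psi(x)^Td+(1-\rho_1)\gamma\|d\|$$

for all $x$ in the ball $U$ of radius $\delta$ around $x^*$, all $H\in\partial_B\Phi(x)$ and all $\|d\|\le\delta$. If $x^k\in U$ and $\Delta_k\le\delta$, then (6) gives

$$\Psi(x^k+d^k)\le q_k(d^k)+(1-\rho_1)p_k=\Psi(x^k)-\rho_1p_k,$$

so iteration $k$ is successful.

Together with (5), this implies $\Delta_k\ge\mu:=\min\{\underline\Delta,\sigma_1\delta\}$ whenever $x^k\in U$. Indeed, if iteration $k-1$ failed, then $x^{k-1}=x^k\in U$ and so $\Delta_{k-1}>\delta$. In particular, the method cannot fail forever at a point of $U$. Since $x^k\in U$ infinitely often, infinitely many successful iterations start in $U$. By (6), each of them lowers $\Psi$ by at least $\rho_1\gamma\mu$. This is impossible, because $\{\Psi(x^k)\}$ is nonincreasing and nonnegative.

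(b) Otherwise there are $\gamma,M,\delta$ for which (6) applies to every $k$. Whether or not iteration $k$ succeeds, we then have

$$\Psi(x^k)-\Psi(x^{k+1})\ge\rho_1\gamma\min\{\|x^{k+1}-x^k\|,\delta\}.$$

The left-hand sides are summable, so $\sum_k\|x^{k+1}-x^k\|<\infty$. Thus $\{x^k\}$ has a limit, at which $\|\nabla\Psi\|\ge2\gamma$. This contradicts (a). □

### 3.3 Local Convergence

We now prove the main theorem, with the hypotheses and conclusions of [8, Theorem 3.10].

**Theorem 3.3** *Let $\{x^k\}$ be an infinite run of Algorithm 3.1 in which $V_k$ contains the Newton direction $d_N^k:=-H_k^{-1}\Phi(x^k)$ whenever $H_k$ is nonsingular. Suppose that a BD-regular zero $x^*$ of $\Phi$ is an accumulation point of $\{x^k\}$. Then:*

*(a) $x^k\to x^*$.*

*(b) For all large $k$, the matrix $H_k$ is nonsingular and $d_N^k$ is the only solution of (3).*

*(c) For all large $k$, iteration $k$ is successful and $x^{k+1}=x^k+d_N^k$.*

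*(d) The convergence is Q-superlinear. It is Q-quadratic if $F$ is $LC^1$.*

**Proof.** (i) *One Newton step near $x^*$.* There is a $c>0$ such that, for $x$ near $x^*$, every $H\in\partial_B\Phi(x)$ is nonsingular with $\|H^{-1}\|\le c$. Otherwise we could find $y^j\to x^*$, $A_j\in\partial_B\Phi(y^j)$ and unit vectors $v^j$ with $A_jv^j\to0$. An accumulation point of the bounded sequence $\{A_j\}$ would then be a singular element of $\partial_B\Phi(x^*)$.

For such $x$ and $H$, put $d:=-H^{-1}\Phi(x)$. Then $\|d\|\le c\|\Phi(x)\|$, and Lemma 2.1 gives

$$\|x+d-x^*\|\le c\,\|H(x-x^*)-\Phi(x)\|=o(\|x-x^*\|). \tag{7}$$

Close to $x^*$, this is at most $\frac12\|x-x^*\|$, so the triangle inequality yields $\|x-x^*\|\le2\|d\|\le2c\|\Phi(x)\|$. With a Lipschitz constant $L$ of $\Phi$ near $x^*$, we obtain from (7) that

$$\|\Phi(x+d)\|\le L\|x+d-x^*\|=o(\|\Phi(x)\|). \tag{8}$$

Hence there is an open ball $B$ centred at $x^*$ such that, for all $x\in B$ and $H\in\partial_B\Phi(x)$, the matrix $H$ is nonsingular and

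$$\|d\|\le\underline\Delta,\qquad \Psi(x+d)\le(1-\rho_1)\Psi(x),\qquad\|x+d-x^*\|\le\tfrac12\|x-x^*\|. \tag{9}$$

(ii) *Induction from the first entry into $B$.* Since $x^*$ is an accumulation point, there is a smallest index $m$ with $x^m\in B$. We claim that

$$x^k\in B\quad\text{and}\quad\Delta_k\ge\underline\Delta \tag{10}$$

for all $k\ge m$. If $m>0$, then $x^m\ne x^{m-1}$, so iteration $m-1$ was successful. Thus (5) gives (10) for $k=m$, whether or not $m=0$.

Let (10) hold for some $k$. By the first inequality in (9), $d_N^k$ is feasible for (3). As the only zero of the nonnegative function $q_k$, it is the only solution of (3). By the second inequality,

$$r_k=1-\frac{\Psi(x^k+d_N^k)}{\Psi(x^k)}\ge\rho_1.$$

So iteration $k$ is successful, $x^{k+1}=x^k+d_N^k$, and $\Delta_{k+1}\ge\underline\Delta$. By the third inequality, $\|x^{k+1}-x^*\|\le\frac12\|x^k-x^*\|$, so $x^{k+1}\in B$.

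This completes the induction and proves (a), (b) and (c). Now (7) with $x=x^k$ and $H=H_k$ reads $\|x^{k+1}-x^*\|=o(\|x^k-x^*\|)$. If $F$ is $LC^1$, Lemma 2.1 improves the right-hand side to $O(\|x^k-x^*\|^2)$. This proves (d). □

## 4 Final Remarks

The table shows what has become of each ingredient of the proof in [8].

| Ingredient in [8] | In the proof above |
|---|---|
| Global convergence theorem | Not needed |
| Isolatedness of BD-regular solutions [12] | Not needed |
| Bound on general subproblem solutions by the gradient | Not needed |
| Moré–Sorensen lemma [10] | Not needed |
| Infinitely many successful iterations | Replaced by the choice of $m$ |
| Uniform invertibility and local Newton theorem [12] | Proved in step (i), up to (7) |
| Facchinei–Soares lemma [2] | Required case proved in (8) |
| (Strong) semismoothness of $\Phi$ [7, 13] | Replaced by Lemma 2.1 |

A neighbourhood argument for general semismooth equations also avoids the first four items. To reach Theorem 3.3, however, it must be supplemented by the strong semismoothness of $\varphi$ and a composition theorem, as in [3, 7]. Newton differentiability, as presented in [5], is a lighter framework. It still requires a Newton derivative for $\varphi$, a chain rule, and a proof that every $H\in\partial_B\Phi(x)$ has the form produced by that chain rule. Inequality (2) removes these steps, and no derivative of $\varphi$ is ever computed. Our claim of greater simplicity rests on this comparison of ingredients. We have made a line-by-line comparison with [8], but not with [6] or [14].

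The proof also gives slightly more than the theorem states. The ball $B$ does not depend on the starting point or on the choices of $H_k$ and $V_k$, and the error is at least halved in every iteration from the first entry into $B$. Moreover, unlike the proof in [8], ours never uses the monotonicity of $\{\Psi(x^k)\}$. Theorem 3.3 therefore remains true for any nonmonotone variant that accepts all steps with $r_k\ge\rho_1$, and possibly others, provided that every accepted step is followed by a radius of at least $\Delta_{\min}$.
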